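\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Private Online Prediction from Experts:\\ Two Samples per Block Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asi, Feldman, Koren and Talwar showed that a learner with $d$ experts and an oblivious adversary can attain regret $O(\sqrt{T\log d}+(T\log(1/\delta))^{1/3}\log d/\eps)$ under approximate differential privacy, and $O(\sqrt{T}\log d/\eps)$ under pure differential privacy. We give a short, self-contained proof of the privacy--regret trade-off behind both bounds, with equal or better constants and with privacy against adaptive adversaries. The proof uses a simpler algorithm. At fixed times it draws two experts from the multiplicative weights distribution, and in between it chooses between them with a coin whose bias is linear in their losses. The regret bound comes from expanding a square, and the privacy bound from ordinary composition. Averaging losses over batches also recovers the later $T^{1/3}\log d/\eps^{2/3}$ rate of Asi, Koren, Liu and Talwar.
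\end{abstract}

\section{Introduction}

In differentially private online prediction from experts (DP-OPE), a learner selects an expert $x_t\in[d]$ in each of $T$ rounds and then sees a loss function $\ell_t:[d]\to[0,1]$. Its selections must reveal little about any one loss function, while keeping small the regret
\[
\Reg_T=\sum_{t=1}^T\ell_t(x_t)-\min_{x\in[d]}\sum_{t=1}^T\ell_t(x).
\]

For losses fixed in advance by an \emph{oblivious} adversary, the main theorem of Asi, Feldman, Koren and Talwar~\cite[Theorem 1]{AFKT23} gives a two-parameter trade-off between privacy and regret. After tuning, it yields regret of order
\[
\sqrt{T\log d}+\frac{T^{1/3}\log^{1/3}(1/\delta)\log d}{\eps}\quad\text{for $(\eps,\delta)$-DP},
\qquad
\frac{\sqrt T\log d}{\eps}\quad\text{for $\eps$-DP}.
\]

Each sample from the multiplicative weights (MW) distribution costs privacy, so their algorithm samples rarely. To keep $x_t$ distributed as in MW, it resamples at random times that depend on the data, and most of the proof deals with those times. Fake switches hide them, a budget caps their number, and an induction shows that the marginals are correct when the budget is ignored. A Chernoff bound and a total variation comparison then account for the budget, and privacy is composed over a random set of rounds. We show that all of these steps can be dropped.

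\subsection{Our contributions}

\paragraph{A short proof of the trade-off (Section~\ref{sec:pairs}):}
Our learner samples on a fixed schedule and does not try to match the marginals of MW. Holding one sample through a block of rounds would cost a variance term in the MW analysis. Holding \emph{two}, and leaning toward the one that is ahead, earns that same term back. This gives the guarantees of~\cite[Theorem 1]{AFKT23}, with no loss in the constants and without its additive error term, for every parameter choice that the original proof covers (see Remark~\ref{rem:range}). The guarantees are proved for our algorithm; we do not reanalyze theirs. The only results used without proof are Hoeffding's lemma and the Hoeffding--Azuma inequality, and pure DP needs neither.

\paragraph{The high-privacy regime (Section~\ref{sec:batch}):}
Applied to averaged losses, the same argument gives the batched theorem of~\cite{AFKT23} and the improved rate $\sqrt{T\log d}+T^{1/3}\log d/\eps^{2/3}$ of~\cite{AKLT24}.

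\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|p{8.6cm}|}
\hline
& \textbf{Sampling times} & \textbf{Ingredients beyond MW and ordinary composition}\\ \hline
\cite{AFKT23} & data-dependent & correlated sampling, fake switches, switching budget, composition over a random set of rounds\\ \hline
\cite{AKLT24} & data-dependent & correlated sampling, fake switches, an auxiliary chain of samples, a coupling, a modified composition theorem\\ \hline
\cite{LY26} & data-dependent & correlated sampling, sparse vector, switching budget, concurrent composition\\ \hline
\cite{AFKKST26} & data-dependent & recursive bets with random thresholds, sparse vector, binary tree mechanism\\ \hline
This work & fixed & expanding a square\\ \hline
\end{tabular}
\caption{Proofs for high-dimensional DP-OPE with oblivious adversaries. The works \cite{LY26,AFKKST26} also prove bounds that we do not; see Section~\ref{sec:related}.}
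\end{table}

\subsection{Related work}\label{sec:related}

Private online learning goes back to Dwork et al.~\cite{DNPR10}. Before~\cite{AFKT23}, the best privacy terms for DP-OPE were roughly $\sqrt T/\eps$~\cite{JT14} and $\sqrt d/\eps$~\cite{AS17}. The algorithm of~\cite{AFKT23} is a private version of the shrinking dartboard of Geulen, V\"ocking and Winkler~\cite{GVW10}. The same correlated sampling underlies the lazy-to-private transformation of Asi, Koren, Liu and Talwar~\cite{AKLT24} and the small-loss bounds of Li and Ye~\cite{LY26}.

Two earlier works are closest to our approach. Asi, Feldman, Kale, Koren, Singhal and Talwar~\cite{AFKKST26} recently obtained regret $\widetilde O(\sqrt T+1/\eps)$ under pure DP, which is optimal up to polylogarithmic factors in $d$ and $T$. They introduced the idea of saving privacy by using few distinct experts while switching freely among them, and one component of their algorithm hedges over a pool sampled from the MW distribution. Their construction is considerably more involved than ours, and we do not recover its rate. Since its $\sqrt T$ term carries extra logarithmic factors, it does not subsume the bounds proved here.

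Bhaskara, Gollapudi, Im, Kollias and Munagala~\cite{BGIKM23} study a non-private model in which an oracle names the better of two experts before each round. They show that the better of two independent samples compensates for not having seen the current loss. We use this power of two choices at the scale of a block. We have no oracle, and the losses already seen inside the block take its place.

The remaining tools are standard. Variance bounds on the MW potential appear in~\cite{CMS07}. Our rule inside a block is online gradient descent~\cite{Zin03} in one dimension, and identity~\eqref{eq:square} is its usual analysis with the quadratic term retained. A draw from the MW distribution is the exponential mechanism~\cite{MT07}, and the averaging of losses in Section~\ref{sec:batch} is taken from~\cite{AFKT23}.

\section{Problem setting and preliminaries}

We use the model of~\cite{AFKT23}, with $d\ge2$. The losses are generated from a dataset $z_{1:T}$ by a map $\ell$ with values in $[0,1]$. An \emph{oblivious} adversary plays $\ell_t=\ell(\cdot\,;z_t)$. An \emph{adaptive} adversary may also use the learner's earlier selections, and plays $\ell_t=\ell(\cdot\,;z_t,x_{1:t-1})$. Our regret bounds are for oblivious adversaries, while privacy always has the following stronger meaning.

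\begin{definition}[Adaptive DP]
A learner is $(\eps,\delta)$-DP if, for every adaptive adversary, every two datasets $z_{1:T},z'_{1:T}$ that differ in one entry, and every $\mathcal O\subseteq[d]^T$,
\[
\Pr\nolimits_{z}[x_{1:T}\in\mathcal O]\le e^{\eps}\Pr\nolimits_{z'}[x_{1:T}\in\mathcal O]+\delta .
\]
We write $\eps$-DP when $\delta=0$.
\end{definition}

We need basic and advanced composition~\cite{DRV10,BS16} in the following form. The usual short proof is included in Appendix~\ref{app:comp}.

\begin{lemma}[Composition]\label{lem:comp}
Let $Q,Q'$ be laws of $(Y_1,\dots,Y_n)$ with full support on a finite product set. Suppose that, for $i$ in a fixed set of at most $k$ indices, the conditional probabilities $Q(y_i\mid y_{<i})$ and $Q'(y_i\mid y_{<i})$ are always within a factor $e^\alpha$ of each other, and that for all other $i$ they are equal. Then every event $E$ satisfies $Q(E)\le e^{k\alpha}Q'(E)$. For $0<\delta<1$, it also satisfies
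\[
Q(E)\le e^{\eps}Q'(E)+\delta,\qquad\text{where }\ \eps=\tfrac12k\alpha^2+\alpha\sqrt{2k\ln(1/\delta)}.
\]
\end{lemma}

\section{A private algorithm for prediction from experts}

\subsection{Oblivious adversaries using two samples per block}\label{sec:pairs}

Consider a block of $B$ rounds. Let $\mu$ and $\sigma^2$ be the mean and variance of an expert's total loss in the block, when the expert is drawn from the MW distribution at the start of the block. With step size $\eta$, the MW potential pays for a loss of $\mu-\Theta(\eta\sigma^2)$. A single sample loses $\mu$, and the shortfall can be of order $\eta B^2$.

Now draw two samples $a$ and $b$. The difference of their block losses has mean square $2\sigma^2$, so whenever the shortfall is large, one of them tends to pull ahead. A bet on the leader in proportion to its lead earns a multiple of the \emph{square} of the final lead, at a cost of only $O(\eta)$ per round. Algorithm~\ref{alg:pairs} makes this bet.

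\begin{algorithm}[h]
\caption{Private Pairs}\label{alg:pairs}
\begin{algorithmic}[1]
\REQUIRE Step size $\eta>0$, block length $B$
\STATE Split $[T]$ into consecutive blocks of $B$ rounds (the last may be shorter)
\FOR{each block $I$}
  \STATE Set $w(x)=\exp\big(-\eta\sum_{s<\min I}\ell_s(x)\big)$, \ $W=\sum_{x\in[d]}w(x)$, \ $P(x)=w(x)/W$
  \STATE Draw $a$ and $b$ independently from $P$
  \FOR{$t\in I$}
    \STATE Set $S_t=\sum_{s\in I,\,s<t}\big(\ell_s(a)-\ell_s(b)\big)$ and $q_t=\frac12-\frac23\eta S_t$
    \STATE Toss a fresh coin: play $x_t=a$ with probability $q_t$, and $x_t=b$ otherwise
    \STATE Observe $\ell_t$
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

We state the guarantee in the parameters of~\cite{AFKT23}. Their switching probability $p$ becomes an inverse block length. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $0<\eta\le p\le1/2$ and $B=\lceil1/(4p)\rceil$. Against every oblivious adversary, Algorithm~\ref{alg:pairs} satisfies
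\[
\E[\Reg_T]\le\frac{\eta T}{3}+\frac{\ln d}{\eta}.
\]
It is also $(\eps,\delta)$-DP with
\begin{equation}\label{eq:eps}
\eps=\begin{cases}
5\eta/p+40\,Tp\eta^2+13\,\eta\sqrt{Tp\ln(1/\delta)} & \text{if }0<\delta<1,\\[2pt]
\eta/p+16\,Tp\eta & \text{if }\delta=0.
\end{cases}
\end{equation}
\end{theorem}

For comparison, \cite[Theorem 1]{AFKT23} has regret $\eta T+\ln d/\eta+2Te^{-Tp/3}$, and its privacy bound is~\eqref{eq:eps} with $100$ and $20$ in place of $40$ and $13$.

\begin{remark}\label{rem:range}
The condition $\eta\le p$ holds automatically whenever~\eqref{eq:eps} gives $\eps\le1$. It does not appear in the statement in~\cite{AFKT23}, but the proof there uses the almost identical condition $p+(1-p)\eta\le2p$. Appendix~\ref{app:range} shows that their theorem needs some such condition, and that Theorem~\ref{thm:main} holds unchanged under theirs.
\end{remark}

Tuning the parameters gives the two rates from the introduction (Appendix~\ref{app:cors}).

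\begin{corollary}\label{cor:approx}
Let $0<\eps\le1$ and $0<\delta\le1/e$. With $p=\frac12(T\ln(1/\delta))^{-1/3}$ and $\eta=\min\{p\eps/20,\sqrt{(\ln d)/T}\}$, Algorithm~\ref{alg:pairs} is $(\eps,\delta)$-DP, and against oblivious adversaries
\[
\E[\Reg_T]\le\frac43\sqrt{T\ln d}+\frac{40\,T^{1/3}\ln^{1/3}(1/\delta)\ln d}{\eps}.
\]
\end{corollary}

\begin{corollary}\label{cor:pure}
Let $0<\eps\le1$. With $p=1/(2\sqrt T)$ and $\eta=p\eps/5$, Algorithm~\ref{alg:pairs} is $\eps$-DP, and against oblivious adversaries
\[
\E[\Reg_T]\le\frac{11\sqrt T\ln d}{\eps}.
\]
\end{corollary}

\subsection{Private pairs with batched losses}\label{sec:batch}

For small $\eps$ it helps to average the losses first. Split the rounds into batches of $m$ consecutive rounds (the last may be shorter), and give batch $J$ the loss $\frac1m\sum_{t\in J}\ell_t$. The \emph{batched algorithm} runs Algorithm~\ref{alg:pairs} on these $\lceil T/m\rceil$ losses and repeats each selection throughout its batch. The next two results are proved in Appendix~\ref{app:batch}.

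\begin{theorem}\label{thm:batch}
Let $\eta,p,B$ be as in Theorem~\ref{thm:main}, and let $1\le m\le T$. Against oblivious adversaries, the batched algorithm has $\E[\Reg_T]\le\frac23\eta T+m\ln d/\eta$. With
\[
\alpha=\frac{4\eta}{m},\qquad k=\frac1{4p}+\frac{4Tp}{m},
\]
it is $k\alpha$-DP, and $\big(\frac12k\alpha^2+\alpha\sqrt{2k\ln(1/\delta)},\,\delta\big)$-DP for all $0<\delta<1$. In particular, \eqref{eq:eps} holds with $(\eta/m,T/m)$ in place of $(\eta,T)$.
\end{theorem}

This contains the guarantees of~\cite[Theorem 2]{AFKT23}. It also gives the rate of~\cite{AKLT24}, and a pure-DP rate that was known up to logarithmic factors~\cite{LY26}.

\begin{corollary}\label{cor:batch}
Let $0<\eps\le1$ and $0<\delta\le1/e$. There are an $(\eps,\delta)$-DP learner and an $\eps$-DP learner whose expected regrets against oblivious adversaries are, respectively,
\[
O\left(\sqrt{T\ln d}+\frac{T^{1/3}\ln^{1/3}(1/\delta)\ln d}{\eps^{2/3}}\right)
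\qquad\text{and}\qquad
O\left(\sqrt{T/\eps}\,\ln d\right).
\]
\end{corollary}

\begin{thebibliography}{AFKKST26}\small

\bibitem[AFKKST26]{AFKKST26}
H.~Asi, V.~Feldman, S.~Kale, T.~Koren, M.~Singhal, and K.~Talwar.
A few experts suffice: Near-optimal (private) online learning with limited subscriptions.
arXiv:2612.28113, 2026.

\bibitem[AFKT23]{AFKT23}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar.
Private online prediction from experts: Separations and faster rates.
In \emph{COLT}, 2023. arXiv:2210.13537.

\bibitem[AKLT24]{AKLT24}
H.~Asi, T.~Koren, D.~Liu, and K.~Talwar.
Private online learning via lazy algorithms.
In \emph{NeurIPS}, 2024. arXiv:2406.03620.

\bibitem[AS17]{AS17}
N.~Agarwal and K.~Singh.
The price of differential privacy for online learning.
In \emph{ICML}, 2017.

\bibitem[AT18]{AT18}
J.~Altschuler and K.~Talwar.
Online learning over a finite action set with limited switching.
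In \emph{COLT}, 2018.

\bibitem[BGIKM23]{BGIKM23}
A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala.
Online learning and bandits with queried hints.
In \emph{ITCS}, 2023. arXiv:2211.02703.

\bibitem[BS16]{BS16}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower bounds.
In \emph{TCC}, 2016.

\bibitem[CMS07]{CMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66:321--352, 2007.

\bibitem[DNPR10]{DNPR10}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum.
Differential privacy under continual observation.
In \emph{STOC}, 2010.

\bibitem[DRV10]{DRV10}
C.~Dwork, G.~N. Rothblum, and S.~Vadhan.
Boosting and differential privacy.
In \emph{FOCS}, 2010.

\bibitem[GVW10]{GVW10}
S.~Geulen, B.~V\"ocking, and M.~Winkler.
Regret minimization for online buffering problems using the weighted majority algorithm.
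In \emph{COLT}, 2010.

\bibitem[JT14]{JT14}
P.~Jain and A.~Thakurta.
(Near) dimension independent risk bounds for differentially private learning.
In \emph{ICML}, 2014.

\bibitem[LY26]{LY26}
B.~Li and P.~Ye.
Private online prediction from experts with small losses.
arXiv:2610.29575, 2026.

\bibitem[MT07]{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem[Zin03]{Zin03}
M.~Zinkevich.
Online convex programming and generalized infinitesimal gradient ascent.
In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:pairs}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The assumptions give $\eta(B-1)\le1/4$ and $\eta B\le3/4$. Since $|S_t|\le B-1$, we always have $q_t\in[1/3,2/3]$.

\paragraph{Regret.}
Fix a block $I$. Let $L(x)=\sum_{t\in I}\ell_t(x)$, and let $\mu$ and $\sigma^2$ be the mean and variance of $L$ under $P$. The adversary is oblivious, so $L$ and $P$ are not random. Write $g_t=\ell_t(a)-\ell_t(b)$. Given $a$ and $b$, the expected loss in round $t$ is $\frac12(\ell_t(a)+\ell_t(b))-\frac23\eta S_tg_t$. Expanding the square of $\sum_{t\in I}g_t$ gives
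\begin{equation}\label{eq:square}
2\sum_{t\in I}S_tg_t=\big(L(a)-L(b)\big)^2-\sum_{t\in I}g_t^2 .
\end{equation}
Now $g_t^2\le1$, and $\E(L(a)-L(b))^2=2\sigma^2$ by independence. Therefore
\begin{equation}\label{eq:loss}
\E\sum_{t\in I}\ell_t(x_t)\le\Big(\mu-\frac23\eta\sigma^2\Big)+\frac{\eta|I|}{3}.
\end{equation}

Let $W'=\sum_xw(x)e^{-\eta L(x)}$ be the total weight after the block. For $|u|\le3/4$ we have $e^u-1-u\le\frac{u^2}2\sum_{j\ge0}(|u|/3)^j\le\frac23u^2$. Taking $u=\eta(\mu-L(x))$, which has mean zero and satisfies $|u|\le\eta B$, we get
\begin{equation}\label{eq:potential}
\frac{W'}{W}=e^{-\eta\mu}\,\E_{x\sim P}\,e^{\eta(\mu-L(x))}
\le e^{-\eta\mu}\Big(1+\frac23\eta^2\sigma^2\Big)
\le\exp\Big(-\eta\Big(\mu-\frac23\eta\sigma^2\Big)\Big).
\end{equation}
By~\eqref{eq:loss} and~\eqref{eq:potential}, the expected loss in the block is at most $\frac1\eta\ln(W/W')+\eta|I|/3$. These bounds telescope over the blocks. The total weight starts at $d$ and ends at no less than $\exp(-\eta\min_x\sum_t\ell_t(x))$, so $\E[\Reg_T]\le\ln d/\eta+\eta T/3$.

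\paragraph{Privacy.}
Consider the transcript that lists all pairs $(a,b)$ and all coin outcomes in order. It determines $x_{1:T}$, so it suffices to prove that the transcript is private. Fix an adaptive adversary and two datasets that differ only in round $r$. A prefix of the transcript fixes the selections made so far. Given that prefix, the past losses under the two datasets therefore agree, except possibly for $\ell_r$. So only two kinds of entries can have different conditional laws.
\begin{itemize}
\item \emph{The later coins in the block containing $r$}, of which there are at most $B-1$. Here $S_t$ changes by at most $2$, so $q_t$ and $1-q_t$ change by at most $4\eta/3$. Both are at least $1/3$, so they change by a factor of at most $1+4\eta\le e^{4\eta}$.
\item \emph{The pairs of later blocks}, of which there are at most $T/B$. Each $w(x)$, and hence $W$, changes by a factor of at most $e^\eta$. So $P(a)P(b)$ changes by a factor of at most $e^{4\eta}$.
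\end{itemize}
The coins of later blocks are unaffected given their pair, because $S_t$ restarts in every block. The positions of the affected entries depend only on $r$, so Lemma~\ref{lem:comp} applies with
\[
\alpha=4\eta,\qquad k=\frac1{4p}+4Tp .
\]
Its first bound gives pure DP with $\eps=k\alpha=\eta/p+16Tp\eta$. If $Tp\le1/(4p)$, this is at most $5\eta/p$, which also settles the case $\delta>0$. Otherwise $k\le5Tp$, and the second bound gives $\eps\le40\,Tp\eta^2+13\,\eta\sqrt{Tp\ln(1/\delta)}$. \qed

\subsection{Proofs of Corollaries~\ref{cor:approx} and~\ref{cor:pure}}\label{app:cors}

In Corollary~\ref{cor:approx} we have $\eta\le p\eps/20$ and $Tp^3\le Tp^3\ln(1/\delta)\le1$. Hence~\eqref{eq:eps} is at most $\eps/4+\eps^2/10+13\eps/20\le\eps$. The regret bound follows from $\eta T\le\sqrt{T\ln d}$ and $\ln d/\eta\le\sqrt{T\ln d}+20\ln d/(p\eps)$.

In Corollary~\ref{cor:pure}, the privacy parameter is $\eps/5+4\eps/5=\eps$. The regret is at most $\eps\sqrt T/30+10\sqrt T\ln d/\eps\le11\sqrt T\ln d/\eps$. \qed

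\subsection{The range of parameters}\label{app:range}

This subsection serves only to match the statements of~\cite{AFKT23} at the edges of their range.

\paragraph{The case $\eta>p$.}
The algorithm of~\cite{AFKT23} switches at most $4Tp$ times. If $\eta$ and $p$ were unrelated, their theorem with fixed $d$, $\eta=T^{-1/2}$ and $p=T^{-3/4}$ would give regret $O(\sqrt T)$ with $S=O(T^{1/4})$ switches. This contradicts the $\Omega(T/S)$ lower bound of~\cite{AT18}.

The condition used in their proof is equivalent to $\eta/p\le1+\eta$. Assume this in place of $\eta\le p$, with $\eta,p\le1/2$. Then $\eta(B-1)\le(1+\eta)/4$. Either $B=1$, or this forces $\eta\le1/3$ and $\eta B\le2/3$, so $\eta B\le3/4$ still holds. Both $q_t$ and $1-q_t$ are at least $\frac13(1-\eta/2)$, so the factor for an affected coin is at most
\[
1+\frac{4\eta}{1-\eta/2}\le1+4\eta+8\eta^2\le e^{4\eta}.
\]
The rest of the proof is unchanged.

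\paragraph{The case $\delta>1/e$.}
Let $\gamma=(1-\delta)/(1-1/e)$. With probability $\gamma$ run the $(\eps,1/e)$-DP learner of Corollary~\ref{cor:approx}, and otherwise run non-private MW. The mixture is $(\eps,\delta)$-DP because $\gamma/e+1-\gamma=\delta$. Since $\gamma\le2\ln^{1/3}(1/\delta)$, the regret bound of Corollary~\ref{cor:approx} holds up to a constant factor.

\section{Proofs for Section~\ref{sec:batch}}\label{app:batch}

\subsection{Proof of Theorem~\ref{thm:batch}}

The regret is $m$ times the regret on the $\lceil T/m\rceil\le2T/m$ averaged losses, so its bound follows from Theorem~\ref{thm:main}. For privacy, repeat the argument of Appendix~\ref{app:main}. Given a prefix of the transcript, at most one averaged loss differs, and by at most $1/m$ in each coordinate. Each factor $e^{4\eta}$ thus becomes $e^{4\eta/m}$. At most $B-1\le1/(4p)$ coins and $T/(mB)\le4Tp/m$ pairs are affected, so Lemma~\ref{lem:comp} applies with the stated $\alpha$ and $k$. These are the values of Appendix~\ref{app:main} with $(\eta/m,T/m)$ in place of $(\eta,T)$, which gives the last claim. \qed

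\subsection{Proof of Corollary~\ref{cor:batch}}

We claim that for each $0<\theta\le1/4$ there is a learner with expected regret $O(\theta T+\ln d/\theta)$ that is both
\[
20\,T\theta^2\text{-DP}\qquad\text{and}\qquad\Big(40\,T\theta^3+13\sqrt{T\theta^3\ln(1/\delta)},\ \delta\Big)\text{-DP}.
\]
If $\theta<4/T$, play a fixed expert; the regret is at most $T<4/\theta$. Otherwise apply Theorem~\ref{thm:batch} with $m=\lceil1/(T\theta^2)\rceil\le T$ and
\[
\eta=p=m\theta\le\theta+\frac1{T\theta}\le\frac12 .
\]
The regret is at most $\theta T+1/\theta+\ln d/\theta$. Also $\alpha=4\theta$ and $k\le T\theta/4+4T\theta\le5T\theta$, which proves the claim.

For approximate DP, take $\theta=\min\big\{\sqrt{(\ln d)/T},\ \frac18(\eps^2/(T\ln(1/\delta)))^{1/3}\big\}$. The privacy parameter is then at most $40\eps^2/512+13\eps/\sqrt{512}\le\eps$. For pure DP, take $\theta=\sqrt{\eps/(20T)}$. Substituting each choice into $O(\theta T+\ln d/\theta)$ gives the stated regrets. \qed

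\section{Proof of the composition lemma}\label{app:comp}

Let $Z_i=\ln\big(Q(Y_i\mid Y_{<i})/Q'(Y_i\mid Y_{<i})\big)$, so that $Z=\sum_iZ_i=\ln(Q(Y)/Q'(Y))$. The terms vanish outside a fixed set of at most $k$ indices, and each lies in $[-\alpha,\alpha]$. Hence $Z\le k\alpha$, which is the first claim.

For the second, let $Y\sim Q$. Hoeffding's lemma states that $\E e^X\le e^{\E X+\alpha^2/2}$ for any $X\in[-\alpha,\alpha]$. Since $\E[e^{-Z_i}\mid Y_{<i}]=1$, it gives $\E[Z_i\mid Y_{<i}]\le\alpha^2/2$. The Hoeffding--Azuma inequality states that a sum of at most $k$ martingale differences, each confined given the past to an interval of length $2\alpha$, exceeds $v>0$ with probability at most $e^{-v^2/(2k\alpha^2)}$. Applying it to $Z_i-\E[Z_i\mid Y_{<i}]$ with $v=\alpha\sqrt{2k\ln(1/\delta)}$ gives $Q(Z>\eps)\le\delta$. Therefore
\[
Q(E)\le Q(E\cap\{Z\le\eps\})+\delta\le e^\eps Q'(E)+\delta ,
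\]
as required. \qed

\end{document}
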